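# Discretization of M-convex Functions —Unbounded Worst-Case Error in Four or More Variables—

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-convex function in $n$ integer variables has an M-convex relaxation in real variables. By a theorem of Moriguchi, Shioura and Tsuchimura, the two have minimizers within distance $n-1$ under every linear perturbation. We ask whether, conversely, every M-convex function in real variables is tracked in this sense by some M-convex function in integer variables, with an error depending only on $n$.

The answer is negative. For each $n\ge7$, the worst-case error over functions whose domain has diameter at most $L$ is $\Omega(L^{1/4}/\log^{9/4}L)$. The examples are integer-valued M-convex functions shrunk by a factor of two, so the loss of M-convexity under scaling cannot be repaired at bounded cost. The worst-case error is bounded in $L$ if and only if $n\le3$. We also show that the worst-case additive error in replacing a real submodular function on $n$ elements by an integer-valued submodular function lies between $\Omega(n^2/\log^3n)$ and $n^2/4$. Thus Iwata's rounding scheme is optimal up to a polylogarithmic factor.

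## 1 Introduction

Discrete convex analysis [8] has two parallel theories of M-convexity, one in integer variables and one in real variables. The passage from the first to the second is well understood and supports algorithms based on continuous relaxation [7]. This paper concerns the passage in the opposite direction.

**M-convex Functions** Let $n\ge2$ and $N=\{1,\dots,n\}$, and let $\chi_i$ be the $i$th unit vector. A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *M-convex* if, whenever $x,y\in\operatorname{dom}g$ and $x_i>y_i$, some $j$ with $x_j<y_j$ satisfies

$$g(x)+g(y)\ge g(x-\chi_i+\chi_j)+g(y+\chi_i-\chi_j).\tag{1.1}$$

A convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if it has the same exchange property with $\chi_i-\chi_j$ replaced by $\alpha(\chi_i-\chi_j)$ for all sufficiently small $\alpha>0$ [10]. We call the two kinds *discrete* and *continuous*. Continuous M-convex functions are always taken to be closed and proper.

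For a function of either kind and a *price vector* $p\in\mathbf R^n$, write

$$f[-p](x)=f(x)-\langle p,x\rangle,\qquad f^\bullet(p)=-\inf f[-p].$$

The functions that we compare are assumed to have a finite conjugate $f^\bullet$, so that $f[-p]$ always has a minimizer. This is automatic when the domain is bounded.

**Discretization** Every discrete M-convex function extends to a continuous one. The following result of Moriguchi, Shioura and Tsuchimura relates their minimizers.

**Theorem 1.1 ([7, Theorem 2.3]).** *Let $f$ be a continuous M-convex function whose domain contains an integer point, and let $f_{\mathbf Z}$ be its restriction to $\mathbf Z^n$. Each minimizer of $f$ is at $\ell_\infty$ distance less than $n-1$ from some minimizer of $f_{\mathbf Z}$.*

The theorem applies to $f[-p]$ for every $p$. In terms of

$$\operatorname{dist}(f,g)=\sup_{p\in\mathbf R^n}\min\{\|x-y\|_\infty\mid x\in\arg\min f[-p],\ y\in\arg\min g[-p]\},$$

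it gives $\operatorname{dist}(f,f_{\mathbf Z})\le n-1$. However, $f_{\mathbf Z}$ need not be M-convex, as a four-variable example in [7, Remark 2.4] shows. Restriction thus keeps the minimizers nearly in place but loses the exchange property on which the discrete theory depends.

One may hope that a better discretization keeps both. We therefore define

$$\delta(f)=\inf\{\operatorname{dist}(f,g)\mid g\text{ is discrete M-convex}\}.$$

Let $\delta(n,L)$ be the supremum of $\delta(f)$ over continuous M-convex functions in $n$ variables whose domain has $\ell_\infty$ diameter at most $L$. A bound on $\delta(n,L)$ in terms of $n$ alone would mean that the two theories describe the same objects up to a bounded error. Two special cases are of independent interest.

**Example 1.2 (Scaling).** Let $g_0$ be discrete M-convex, with convex closure $\bar g_0$. The scaled function $z\mapsto g_0(2z)$ need not be M-convex. Some scaling algorithms are therefore confined to subclasses closed under scaling [4, 5], and others work around the difficulty [12, 13]. The function $f(x)=\frac12\bar g_0(2x)$ is continuous M-convex. The number $\delta(f)$ measures how well *any* M-convex function on the coarser lattice can stand in for $g_0$ at all prices. □

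**Example 1.3 (Base polytopes).** Let $\rho:2^N\to\mathbf R$ be submodular with $\rho(\emptyset)=0$. The indicator function of

$$B(\rho)=\{x\in\mathbf R^n\mid x(S)\le\rho(S)\ (S\subseteq N),\ x(N)=\rho(N)\}$$

is continuous M-convex. Discretizing it calls for an integer-valued submodular function near $\rho$, and $\lfloor\rho\rfloor$ need not be submodular. Iwata [3] made capacity scaling possible for submodular flows by adding a strictly submodular function before rounding. This changes $\rho$ by an amount of order $n^2$. □

**Our Results** The main theorem states that, for large $L$,

$$\delta(n,L)\ge c\,L^{1/4}/\log^{9/4}L\qquad(n\ge7),$$

with examples of the form in Example 1.2 (Theorem 2.2 and Corollary 2.3). Thus in seven variables relaxation costs at most $6$, whereas discretization can cost a power of the diameter.

We also determine the dimension at which boundedness fails. We have $\delta(n,L)\le5/2$ for $n\le3$, and $\delta(n,L)\ge c\log^{1/4}L$ for $n\ge4$ and large $L$ (Theorem 2.4). For Example 1.3 we prove that an error of order $n^2/\log^3n$ is unavoidable in the worst case, even for half-integer-valued $\rho$ (Theorem 2.5). The lower bounds place no computational restriction on the approximating function.

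The polynomial bounds rest on the following idea. Suppose that the mixed differences of a submodular function vanish on a large rectangle. Those of a nearby submodular function have a common sign and a small sum there. If they are integers, almost all of them must be exactly zero. We arrange these zeros so that they encode a chain of equations $a_{k+1}=2a_k$, which magnifies the gap between $1/2$ and the nearest integer.

**Related Work** Proximity theorems such as those in [2, 7] compare the integer and real minimizers of one given objective. The known counterexamples on scaling, for M-convex functions [5, 8] and for integrally convex functions [6], concern the scaled function itself and do not exclude a nearby replacement. Dobzinski, Feige, Feldman and Paes Leme [1] study a different question, the multiplicative approximation of submodular valuations by gross substitutes valuations. We know of no earlier lower bound on $\delta(n,L)$ that grows with $L$.

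Our doubling construction is a form of von Staudt's classical geometric addition. The four-variable proof adapts Roth's orthogonal function method [11], and the rounding constructions in Section 3 follow the idea of [3].

Section 2 states the lower bounds, and Section 3 gives the upper bounds. The lower bounds are proved in Section 4. Section 5 discusses what remains open.

**Definitions and Notation** We write $x(S)=\sum_{i\in S}x_i$, $\mathbf 1=(1,\dots,1)$ and $\Delta_iH(p)=H(p+\chi_i)-H(p)$. The letter $c$ denotes positive absolute constants.

The *mixed difference* of a function over a rectangle $[a,a']\times[b,b']$ in two coordinates, with the others fixed, is

$$H(a',b')-H(a',b)-H(a,b')+H(a,b).$$

On a grid it is the sum of $\Delta_i\Delta_jH$ over the unit squares of the rectangle. A function on a box is submodular if all its mixed differences are nonpositive. Two coordinates *do not interact* if all mixed differences in that pair vanish.

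We use the following standard facts from [8, Chapters 4 and 6–8].

**(F1)** A function $H$ on $\mathbf Z^d$ is *L-convex* if it is submodular and $H(p+\mathbf 1)=H(p)+r$ for a constant $r$. It is *L$^\natural$-convex* if $(p_0,p)\mapsto H(p-p_0\mathbf 1)$ is submodular. In either case its convex extension $\bar H$ is the linear interpolation on the standard triangulation of the unit cubes. In particular, $\bar H$ is linear along unit edges. On each full-dimensional simplex, its $i$th partial derivative is a value of $\Delta_iH$ in the same cube.

**(F2)** If $H$ is L-convex, then $\bar H^\bullet$ is M-convex. If $H$ is L$^\natural$-convex, then $\bar H^\bullet$ is *M$^\natural$-convex*, that is, M-convex after adjoining the coordinate $x_0=-\sum_ix_i$. If $H$ is integer-valued, then $\bar H^\bullet$ is the convex closure of an integer-valued discrete M-convex (respectively M$^\natural$-convex) function. These properties persist under restriction to an integer box meeting the domain.

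**(F3)** If $g$ is discrete M-convex with bounded domain, then $g^\bullet$ is submodular on $\mathbf R^n$ and is the maximum of finitely many affine functions with integer gradients. The set function $S\mapsto\max\{y(S)\mid y\in\operatorname{dom}g\}$ is submodular.

## 2 Lower Bound Theorems

We first express the distance through conjugates.

**Proposition 2.1.** *For $e=g^\bullet-f^\bullet$, we have $\operatorname{dist}(f,g)=\operatorname{ess\,sup}\|\nabla e\|_\infty$. Consequently,*

$$|e(p)-e(p')|\le\operatorname{dist}(f,g)\,\|p-p'\|_1.\tag{2.1}$$

*Proof.* Both conjugates are differentiable almost everywhere. At such points the minimizers are unique and equal to the gradients. Any other $p$ is a limit of such points, and along a subsequence the gradients converge to minimizers for $p$. This proves the equality. Since $e$ is locally Lipschitz, (2.1) follows. □

In particular, if $\operatorname{dom}f$ is bounded and $\operatorname{dist}(f,g)$ is finite, then $g^\bullet$ is Lipschitz. Hence $\operatorname{dom}g$ is bounded and (F3) applies.

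**Theorem 2.2.** *For every $n\ge7$ and all sufficiently large $L$, there is an integer-valued discrete M-convex function $g_0$ in $n$ variables, with domain of diameter at most $L$, such that $f(x)=\frac12\bar g_0(2x)$ satisfies*

$$\delta(f)\ge c\,\frac{L^{1/4}}{\log^{9/4}L}.$$

*Proof.* See Section 4.3. □

If $y$ minimizes $g_0[-p]$, then $y/2$ minimizes $f[-p]$. This gives a statement about discrete functions alone.

**Corollary 2.3.** *Let $g_0$ be as in Theorem 2.2. For every discrete M-convex function $g$, there is a price vector $p$ such that*

$$\|y-2z\|_\infty\ge c\,\frac{L^{1/4}}{\log^{9/4}L}\qquad(y\in\arg\min g_0[-p],\ z\in\arg\min g[-p]).$$

The next theorem identifies the dimensions in which a bounded error is possible.

**Theorem 2.4.** *If $n\le3$, then $\delta(n,L)\le5/2$ for all $L$. If $n\ge4$, then $\delta(n,L)\ge c\log^{1/4}L$ for all sufficiently large $L$.*

*Proof.* See Sections 3.1 and 4.5. □

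For base polytopes the error is bounded in terms of $n$, and we determine its worst case up to a polylogarithmic factor.

**Theorem 2.5.** (i) *For every submodular $\rho:2^N\to\mathbf R$ with $\rho(\emptyset)=0$, there is a submodular $\sigma:2^N\to\mathbf Z$ with $\|\sigma-\rho\|_\infty\le n^2/4$. The indicator function $f$ of $B(\rho)$ satisfies $\delta(f)\le n$.*

(ii) *For all sufficiently large $n$, there is a nondecreasing submodular $\rho:2^N\to\frac12\mathbf Z$, with $\rho(\emptyset)=0$ and $\rho(N)=O(n^6)$, such that every submodular $\sigma:2^N\to\mathbf Z$ satisfies*

$$\|\sigma-\rho\|_\infty\ge c\,\frac{n^2}{\log^3n}.$$

*The indicator function $f$ of $B(\rho)$ satisfies $\delta(f)\ge c\,n/\log^3n$.*

*Proof.* Part (i) is essentially Iwata's scheme and is verified in Section 3.2. Part (ii) is proved in Section 4.4. □

**Remark 2.6.** After a change of sign, discrete M$^\natural$-convex functions are the strong substitutes valuations for indivisible goods, and the minimizers of $g[-p]$ are the demanded bundles [9]. In this language, Theorem 2.2 gives a substitutes valuation for six divisible goods whose demand no strong substitutes valuation reproduces at all prices to within $cL^{1/4}/\log^{9/4}L$ units. Corollary 2.3 gives a strong substitutes demand that cannot be approximated to this accuracy by two identical strong substitutes agents. □

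## 3 Discretization by Rounding

This section treats three situations in which the error does not depend on the diameter.

### 3.1 At Most Three Variables

Translate $f$ by a vector of $\ell_\infty$ norm at most $1/2$ so that its domain contains an integer point. We show that $f_{\mathbf Z}$ is then M-convex. Theorem 1.1 gives the bound $2+1/2$. The argument reflects the known equivalence of M$^\natural$- and L$^\natural$-convexity in the plane, up to a change of sign in one coordinate.

For $n=2$, convexity suffices. Let $n=3$, and let $x,y\in\operatorname{dom}f$ be integral. After renumbering and possibly exchanging $x$ and $y$, we have

$$x-y=\alpha(\chi_1-\chi_2)+\beta(\chi_1-\chi_3)$$

with integers $\alpha,\beta\ge0$. The function

$$\varphi(s,t)=f\bigl(y+s(\chi_1-\chi_2)+t(\chi_1-\chi_3)\bigr)$$

is convex. It is also supermodular, since a continuous M-convex function is supermodular in any $n-1$ of its coordinates [10, Proposition 3.12]. Hence it is finite on $[0,\alpha]\times[0,\beta]$. If $\alpha\ge1$, then

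$$\varphi(1,0)-\varphi(0,0)\le\varphi(\alpha,0)-\varphi(\alpha-1,0)\le\varphi(\alpha,\beta)-\varphi(\alpha-1,\beta).$$

This is (1.1) for the pair $(1,2)$. The same argument applies to $(1,3)$ when $\beta\ge1$. So (1.1) holds for every pair with $x_i>y_i$ and $x_j<y_j$, a conclusion that is symmetric in $x$ and $y$.

### 3.2 Base Polytopes

Put $\sigma(S)=\lfloor\rho(S)\rfloor+|S|(n-|S|)$. Rounding down changes a mixed difference by less than $2$, and the second term contributes $-2$ on each unit square. Hence $\sigma$ is submodular, and $\|\sigma-\rho\|_\infty\le n^2/4$.

If the entries of $p$ are distinct, the maximizers of $\langle p,\cdot\rangle$ on $B(\rho)$ and $B(\sigma)$ are the greedy vertices for the same order. Their coordinates are marginal values of $\rho$ and $\sigma$, so they differ by less than $1+(n-1)$. Proposition 2.1, applied to the indicator function of $B(\sigma)\cap\mathbf Z^n$, proves Theorem 2.5(i).

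### 3.3 Comparable Cross Effects

**Proposition 3.1.** *Let $f$ be a continuous M-convex function with domain in $\{x\mid x(N)=r\}$, where $r\in\mathbf Z$. Suppose that $h=f^\bullet$ is twice continuously differentiable and that, for constants $\mu>0$ and $\kappa\ge1$,*

$$\mu\le-\partial_i\partial_jh(p)\le\kappa\mu\qquad(i\ne j,\ p\in\mathbf R^n).$$

*Then $\delta(f)\le1+2(n-1)\kappa$.*

*Proof.* Put $H(z)=\lfloor\mu h(z/\mu)\rfloor$ for $z\in\mathbf Z^n$. Before rounding, the mixed differences on unit squares are at most $-1$. Afterwards they are integers smaller than $1$. Also $H(z+\mathbf 1)=H(z)+r$, so $H$ is L-convex. By (F2), the restriction $g$ of $\bar H^\bullet/\mu$ to $\mathbf Z^n$ is M-convex, and $g^\bullet(p)=\bar H(\mu p)/\mu$.

By (F1) and the mean value theorem, for almost every $p$ the derivative $\partial_ig^\bullet(p)$ is within $1$ of $\partial_ih(p')$ for some $p'$ with $\|p'-p\|_\infty\le1/\mu$. Each row of the Hessian of $h$ sums to zero, so its absolute values sum to at most $2(n-1)\kappa\mu$. Proposition 2.1 now gives the bound. □

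## 4 Proofs

### 4.1 Prescribing the Conjugate

We construct the examples on the price side.

**Lemma 4.1.** *Let $\Pi\subseteq\mathbf Z^d$ be a finite box with sides of positive length. Let $H_0:\Pi\to\mathbf R$ be submodular, with $|\Delta_i\Delta_jH_0|\le K$ for all $i,j$, including $i=j$. Put*

$$H(p)=H_0(p)+dK\|p\|_2^2,$$

*and let $\Lambda$ be an integer bounding all $|\Delta_iH|$. Then there is a polyhedral M-convex function $f$ in $d+1$ variables, with domain of diameter at most $2d\Lambda$, such that*

$$f^\bullet(0,p)=\bar H(p)\qquad(p\in\operatorname{conv}\Pi).$$

*If $2H$ is integer-valued, then $f(x)=\frac12\bar g_0(2x)$ for an integer-valued discrete M-convex function $g_0$.*

*Proof.* Extend $H$ by $+\infty$ outside $\Pi$. The domain of $H(p-p_0\mathbf 1)$ is a sublattice of $\mathbf Z^{d+1}$ whose covering relations are unit steps. So its submodularity can be checked on unit squares.

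Squares not involving $p_0$ are covered by the submodularity of $H_0$. The others require $\Delta_iH(p)\ge\Delta_iH(p-\mathbf 1)$. In the difference of these two quantities, $H_0$ contributes a sum of $d$ second differences, which is at least $-dK$. The quadratic term contributes $2dK$. Hence $H$ is L$^\natural$-convex.

Restrict $\bar H^\bullet$ to $[-\Lambda,\Lambda]^d$ and adjoin $x_0=-\sum_ix_i$. By (F2), the resulting polyhedral function $f$ is M-convex. By (F1), $\bar H$ has a subgradient in $[-\Lambda,\Lambda]^d$ at every point of $\operatorname{conv}\Pi$. Thus the restriction does not change the conjugate there. The last assertion is (F2) for $2H$ and the box $[-2\Lambda,2\Lambda]^d$. □

To obtain examples in more than $d+1$ variables, we append coordinates fixed at zero. Their prices, like $p_0$, are set to zero in the proofs below, which then apply unchanged.

### 4.2 A Rigid Pattern

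Call a function of four variables *cyclic* if coordinates $1,3$ do not interact and coordinates $2,4$ do not interact. Fix an integer $r\ge1$, and put

$$R=2^r,\qquad(q_1,q_2,q_3,q_4)=(3,\,6r+2,\,3r+2,\,6r+2),\qquad\mathcal B=\prod_{i=1}^4\{0,\dots,q_i-1\}.$$

Then $q_i\le8r$ and $|\mathcal B|\le960r^3$.

**Lemma 4.2.** *There is a cyclic function $Y:\mathcal B\to\frac12\mathbf Z$ with $0\le Y\le10R$ and the following property. If $Y':\mathcal B\to\mathbf Z$ is cyclic and vanishes wherever $Y$ does, then $\|Y'-Y\|_\infty\ge R/8$.*

*Proof.* Consider matrices with rows $0,1,2$ and with $3r+2$ columns, labelled

$$O,\qquad A_k\ (0\le k\le r),\qquad B_k,\ C_k\ (0\le k<r).$$

For a column $(w_0,w_1,w_2)$, put $\xi=w_1-w_0$, $\eta=w_2-w_0$ and $\zeta=w_1-w_2=\xi-\eta$. Impose the relations $\eta(A_k)=\eta(O)$ for $0\le k\le r$, and the following relations for $0\le k<r$:

$$\begin{gathered}\xi(B_k)=\xi(A_k),\qquad\zeta(B_k)=\zeta(O),\qquad\eta(C_k)=\eta(B_k),\\ \zeta(C_k)=\zeta(A_k),\qquad\xi(A_{k+1})=\xi(C_k).\end{gathered}$$

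Each of these $6r+1$ relations says that one $2\times2$ submatrix has mixed difference zero. Every entry belongs to at least one of these submatrices.

Measure $(\xi,\eta)$ relative to the column $O$. If $A_k=(a,0)$, the relations force $B_k=(a,a)$, $C_k=(2a,a)$ and $A_{k+1}=(2a,0)$. So every solution satisfies

$$\xi(A_r)-\xi(O)=R\,\bigl(\xi(A_0)-\xi(O)\bigr).\tag{4.1}$$

Let $W$ be the solution whose row $0$ and column $O$ vanish and for which $\xi(A_0)=1/2$. Its entries lie in $\frac12\mathbf Z\cap[0,R/2]$. The left side of (4.1) involves four entries. It equals $R/2$ for $W$, and it is a multiple of $R$ for an integer solution. Hence

$$\|W'-W\|_\infty\ge R/8\quad\text{for every integer solution }W'.\tag{4.2}$$

We now encode the relations in a cyclic function. Number their submatrices as $I_k\times J_k$ for $1\le k\le6r+1$, and put $I_0=J_0=\emptyset$. On $I_k\times J_k$ we can write $W(i,j)=\alpha_k(i)+\beta_k(j)$, with terms in $\frac12\mathbf Z$ of absolute value at most $R/2$. Extend $\alpha_k$ and $\beta_k$ by zero, and put

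$$F_k(i,j)=\alpha_k(i)+\beta_k(j),\qquad P_k(i,j)=[i\notin I_k]+[j\notin J_k],$$

where brackets denote indicators. Define

$$Y(i,k,j,l)=F_k(i,j)-F_l(i,j)+2R\bigl(P_k(i,j)+P_l(i,j)\bigr).$$

No summand in the expanded expression depends on both $i$ and $j$, or on both $k$ and $l$. Thus $Y$ is cyclic. It vanishes when $(i,j)$ belongs to both submatrices $k$ and $l$. Otherwise the last term lies between $2R$ and $8R$. Since $|F_k|\le R$, we have $0\le Y\le10R$. Moreover,

$$Y(i,k,j,0)=W(i,j)+4R\qquad((i,j)\in I_k\times J_k).\tag{4.3}$$

Let $Y'$ be as in the statement. If $(i,j)$ belongs to both submatrices $k$ and $l$, the absence of interaction between coordinates $2,4$ gives

$$Y'(i,k,j,0)-Y'(i,l,j,0)=Y'(i,k,j,l)-Y'(i,l,j,l)=0.$$

We may therefore define an integer matrix by $W'(i,j)=Y'(i,k,j,0)-4R$, using any submatrix $k$ that contains $(i,j)$. Since coordinates $1,3$ do not interact, $W'$ satisfies every relation. The lemma follows from (4.2) and (4.3). □

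Extend $Y$ to $\mathbf Z^4$ with period $q_i$ in coordinate $i$. The extension is still cyclic. For functions of six variables $(s,t,u_1,\dots,u_4)$, call the pairs

$$\{s,t\},\qquad\{u_1,u_3\},\qquad\{u_2,u_4\}$$

*special*. The next lemma is a version of Lemma 4.2 that tolerates errors.

**Lemma 4.3.** *Let $T\ge1$ and $M\ge8r$ be integers. Let $G$ be a submodular function on $\{0,\dots,T\}^2\times\{0,\dots,M\}^4$ of the form*

$$G(s,t,u)=-st\,Y(u)+Q(s,t,u)+E(s,t,u),$$

*where no special pair interacts in $Q$. Assume the following.*

(a) *$|\Delta_s\Delta_tE|<R/8$ everywhere.*

(b) *For each special pair and all values of the other coordinates, the mixed difference of $E$ over the whole square has absolute value at most $\varepsilon$ times the area of that square.*

(c) *For each $u$, the number $\Delta_s\Delta_tG(s,t,u)$ is an integer for all but at most $\varepsilon T^2$ pairs $(s,t)$.*

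*Then $\varepsilon\ge1/(34|\mathcal B|)$.*

*Proof.* Choose

$$s,t\in\{0,\dots,T-1\},\qquad o_i\in q_i\cdot\{0,\dots,\lfloor M/q_i\rfloor-1\}\quad(1\le i\le4)$$

uniformly and independently. For $v\in\mathcal B$, put

$$Y'(v)=-\Delta_s\Delta_tG(s,t,o+v)=Y(v)-\Delta_s\Delta_tE(s,t,o+v).$$

Submodularity gives $Y'\ge0$, and (a) gives $\|Y'-Y\|_\infty<R/8$. By (c), the probability that $Y'$ is not integer-valued is at most $\varepsilon|\mathcal B|$.

Let $\Sigma_0$ be the sum of $Y'(v)$ over the zeros $v$ of $Y$. Averaging over $(s,t)$ and using (b) gives $\mathbf E\,\Sigma_0\le\varepsilon|\mathcal B|$.

Let $\Sigma_{13}$ be the sum of the nonnegative numbers $-\Delta_{u_1}\Delta_{u_3}G$ over all unit squares of that pair contained in

$$\{s,s+1\}\times\{t,t+1\}\times(o+\mathcal B).$$

Fix $s,t,o_2,o_4$. These squares lie in $4q_2q_4$ planes. On each plane $G$ and $E$ have the same mixed differences, so by (b) the sum over the entire plane is at most $\varepsilon M^2$. The pair $(o_1,o_3)$ selects one of at least $M^2/(4q_1q_3)$ disjoint windows. Hence $\mathbf E\,\Sigma_{13}\le16\varepsilon|\mathcal B|$. The analogous sum $\Sigma_{24}$ satisfies the same bound.

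Suppose that $34\varepsilon|\mathcal B|<1$. By Markov's inequality, there is an outcome in which $Y'$ is integer-valued and $\Sigma_0+\Sigma_{13}+\Sigma_{24}<1$. Then $Y'$ vanishes wherever $Y$ does. Each value of $\Delta_1\Delta_3Y'$ is an integer and a signed sum of four distinct terms of $\Sigma_{13}$, so it is zero. The same holds for $\Delta_2\Delta_4Y'$. Thus $Y'$ is cyclic, contrary to Lemma 4.2. □

### 4.3 Proof of Theorem 2.2

Put

$$T=9R|\mathcal B|,\qquad M=T^2,\qquad K=20RT.$$

Write the points of $\Pi=\{0,1\}\times\{0,\dots,T\}\times\{0,\dots,M\}^4$ as $p=(a,t,u)$. The special pairs are now $\{a,t\}$, $\{u_1,u_3\}$ and $\{u_2,u_4\}$. Define

$$H_0(p)=-at\,Y(u)-K\sum_{\{i,j\}\text{ not special}}p_ip_j,$$

where the sum is over pairs of distinct coordinates.

The first term takes values in $[-K/2,0]$, so its second differences have absolute value at most $K$. Hence the mixed differences of $H_0$ are nonpositive for the nonspecial pairs. For the special pairs they are $-Y(u)$, $0$ and $0$ on unit squares. Thus $H_0$ is submodular, and its second differences are bounded by $2K$.

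Apply Lemma 4.1, with $H=H_0+12K\|p\|_2^2$. This function takes values in $\frac12\mathbf Z$, and its first differences are $O(KM)$. We obtain $f$ and $g_0$ with domains of diameter

$$O(KM)=O(RT^3)=O(R^4r^9).\tag{4.4}$$

**Claim:** $\delta(f)\ge R/16$.

[Proof of Claim] Suppose that $g$ is discrete M-convex and $\gamma=\operatorname{dist}(f,g)<R/16$. Let $h$ and $h'$ be the conjugates of $f$ and $g$ with $p_0=0$, and put $e=h'-h$. For integers $0\le s\le T$, define

$$G(s,t,u)=T\,h'(s/T,t,u),\qquad E(s,t,u)=T\,e(s/T,t,u).$$

By (F3), $G$ is submodular. For integral $(t,u)$, the function $a\mapsto h(a,t,u)$ is affine on $[0,1]$ by (F1). Consequently

$$T\,h(s/T,t,u)=-st\,Y(u)+Q(s,t,u),$$

where no special pair interacts in $Q$. We check Lemma 4.3 with $\varepsilon=4\gamma/T$.

By (2.1), $|\Delta_sE|\le\gamma$. Hence $|\Delta_s\Delta_tE|\le2\gamma<R/8$, which is (a).

The same bound shows that the mixed difference of $E$ over a whole $(s,t)$-square has absolute value at most $2\gamma T$. For the other special pairs, (2.1) gives the bound $2\gamma TM$. Dividing by the areas $T^2$ and $M^2$ gives $2\gamma/T$ in both cases. This proves (b).

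For fixed $(t,u)$, the function $a\mapsto h'(a,t,u)$ is convex and piecewise linear with integer slopes. On $[0,1]$ these slopes are within $\gamma$ of the constant slope of $h$. So there are at most $2\gamma$ breakpoints in $(0,1)$. Unless one of them lies in $(s/T,(s+1)/T)$, the number $\Delta_sG(s,t,u)$ is a slope and hence an integer. For each $u$, it follows that $\Delta_s\Delta_tG$ is an integer except at $4\gamma T$ pairs at most. This is (c).

Finally, $\varepsilon<R/(4T)=1/(36|\mathcal B|)$, which contradicts Lemma 4.3. [End of Claim]

By (4.4), the diameter of $\operatorname{dom}g_0$ is at most $C\,16^rr^9$ for an absolute constant $C$. Given a large $L$, take the largest $r$ with $C\,16^rr^9\le L$. Then $R\ge cL^{1/4}/\log^{9/4}L$, and the theorem follows. □

### 4.4 Proof of Theorem 2.5(ii)

Let $m=\lfloor n/6\rfloor$ and $r=\lceil2\log_2m\rceil$. Then $m^2\le R<2m^2$, and $m\ge8r$ for large $n$. Choose disjoint blocks $A,B,C_1,\dots,C_4\subseteq N$ of size $m$.

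Call a pair of distinct elements *free* unless it joins $A$ to $B$, $C_1$ to $C_3$, or $C_2$ to $C_4$. For $S\subseteq N$, let $\nu(S)$ be the number of free pairs in $S$, and put

$$s=|S\cap A|,\qquad t=|S\cap B|,\qquad u_i=|S\cap C_i|.$$

With $K=20Rm^2$, define

$$\rho(S)=-st\,Y(u)-K\nu(S)+Kn|S|.$$

The first term lies in $[-K/2,0]$. Hence the mixed difference of $\rho$ for a free pair is nonpositive. For any other pair it is $-Y(u)$ or $0$. So $\rho$ is submodular. Its marginal values are at least $-K/2-K(n-1)+Kn>0$, and $\rho(N)\le Kn^2=O(n^6)$.

Let $\sigma$ be integer-valued and submodular, and put $\gamma=\|\sigma-\rho\|_\infty$. We may assume $\gamma<m^2/32$. Order each block. Let $G(s,t,u)$ and $E(s,t,u)$ be the values of $\sigma$ and $\sigma-\rho$ on the union of the initial segments of the indicated lengths.

These unions form a sublattice, so $G$ is submodular. It has the form required in Lemma 4.3, with $T=M=m$. Every mixed difference of $E$ has absolute value at most $4\gamma<R/8$. Thus (a) and (b) hold with $\varepsilon=4\gamma/m^2$, and (c) holds because $G$ is integer-valued. We conclude that

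$$\gamma\ge\frac{m^2}{136|\mathcal B|}\ge c\,\frac{n^2}{\log^3n}.$$

Now let $f$ be the indicator function of $B(\rho)$, and let $g$ be discrete M-convex with $\operatorname{dist}(f,g)$ finite. By (F3), $\sigma(S)=\max\{y(S)\mid y\in\operatorname{dom}g\}$ is integer-valued and submodular. Apply (2.1) to $p=\lambda\sum_{i\in S}\chi_i$ and $p'=0$, divide by $\lambda$, and let $\lambda\to\infty$. This gives

$$|\sigma(S)-\rho(S)|\le n\operatorname{dist}(f,g),$$

and the bound on $\delta(f)$ follows. □

### 4.5 Proof of Theorem 2.4 for $n\ge4$

Let $D\ge1$ be a power of two, and put

$$T=2^{10}D,\qquad k=2^{52}D^4,\qquad A=2^{k+1},\qquad M=16TDA,\qquad\beta=D/M.$$

On $\{0,1\}\times\{0,\dots,M\}^2$, the function $H_0(a,u,v)=-\beta auv$ is submodular, and its second differences are bounded by $D$. Lemma 4.1 gives an M-convex function $f$ in four variables with domain of diameter $O(DM)=2^{O(D^4)}$. It therefore suffices to prove $\delta(f)\ge D$.

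Suppose that $g$ is discrete M-convex and $\operatorname{dist}(f,g)\le D$. Let $h'$ be its conjugate with $p_0=0$. We work on the grid $\mathcal G=\{0,\dots,M-1\}^2$.

As in Section 4.3, each function $a\mapsto h'(a,u,v)$ has at most $2D$ breakpoints in $(0,1)$. Hence there is an interval $(s/T,(s+1)/T)$ that contains a breakpoint for at most a fraction $2D/T=2^{-9}$ of the points of $\mathcal G$. Call these points *bad*, and put

$$X(u,v)=T\bigl(h'((s+1)/T,u,v)-h'(s/T,u,v)\bigr).$$

Then $X$ is an integer at every point that is not bad. By (2.1),

$$X(u,v)=3D-\beta uv+E(u,v),\qquad|E|\le D.\tag{4.5}$$

For fixed $a\in[0,1]$, submodularity shows that the sum of $|\Delta_u\Delta_vh'|$ over $\mathcal G$ is the absolute mixed difference over the whole square. By (2.1), this is at most $\beta M^2+2DM=3DM$. Therefore

$$\sum|\Delta_u\Delta_vX|\le6TDM.\tag{4.6}$$

Let $\Gamma$ be the set of points $(u,v)\in\mathcal G$ such that, for every dyadic interval $J\ni v$, fewer than one third of the points of $\{u\}\times J$ are bad. Singletons count as dyadic intervals, so $\Gamma$ contains no bad point. In each column the maximal intervals violating the condition are disjoint. Thus the complement of $\Gamma$ has density at most $3\cdot2^{-9}<2^{-7}$.

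Consider dyadic rectangles $P=I\times J$ with $A$ points and $|I|,|J|\ge2$. They have $k$ possible shapes. Each shape partitions $\mathcal G$ into $M^2/A=16TDM$ rectangles. Call $P$ *usable* if

- the sum of $|\Delta_u\Delta_vX|$ over its unit squares is less than $1$, and
- $|\Gamma\cap P|\ge7A/8$.

By (4.6), the first condition excludes at most $3/8$ of the rectangles of any shape. The second excludes at most $1/16$. So at least half are usable.

**Claim:** Let $P$ be usable, with center $(\bar u,\bar v)$. There are functions $\varphi,\psi$ with $|\varphi|\le4D$ and $|\psi|\le6D$ such that

$$\beta(u-\bar u)(v-\bar v)=E(u,v)-\varphi(u)-\psi(v)\qquad((u,v)\in\Gamma\cap P).\tag{4.7}$$

[Proof of Claim] Put $Z=E-\beta(u-\bar u)(v-\bar v)$. Since $\beta A<1$, we have $|Z|\le2D$ on $P$. By (4.5), $Z$ and $X$ have the same mixed differences. If no corner of a subrectangle of $P$ is bad, its mixed difference is an integer of absolute value less than $1$, and so it vanishes.

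Consider only the columns that meet $\Gamma\cap P$, and fix one of them, $u_0$. In any three such columns, there is a common row of $P$ in which none of the three points is bad. Define $\varphi(u)=Z(u,v)-Z(u_0,v)$, using any row in which neither point is bad. The preceding paragraph shows that the choice of row does not matter.

For two columns $u,u'$, a row common to $u,u',u_0$ gives

$$Z(u,v)-Z(u',v)=\varphi(u)-\varphi(u').$$

This equality then holds in every row in which neither $(u,v)$ nor $(u',v)$ is bad. Hence $Z-\varphi$ depends only on $v$ on $\Gamma\cap P$. Call it $\psi$, and extend $\varphi$ and $\psi$ by zero. Their bounds follow from $|Z|\le2D$. [End of Claim]

Let $w_I$ be $-1$ on the lower half of $I$, $+1$ on the upper half, and zero elsewhere. Multiply (4.7) by $w_I(u)w_J(v)$, and sum over $\Gamma\cap P$ and over all usable rectangles.

Each summand on the left is $\beta|u-\bar u||v-\bar v|\ge0$. At least $A/4$ points of $P$ satisfy $|u-\bar u||v-\bar v|\ge A/16$, and at least $A/8$ of them lie in $\Gamma$. So the left side is at least

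$$\frac{kM^2}{2A}\cdot\frac{\beta A^2}{128}=\frac{kM^2}{2^{12}T}.\tag{4.8}$$

On the right, the functions $w_I(u)w_J(v)$ are mutually orthogonal and have squared norm $A$. The Cauchy–Schwarz and Bessel inequalities bound the contribution of $E$ by

$$\sqrt{kM^2/A}\,\sqrt{A\,\|E\,1_\Gamma\|_2^2}\le D\sqrt k\,M^2.$$

The contribution of the functions $\varphi$ is at most

$$4D\sum_u\sum_J\bigl|\langle1_\Gamma(u,\cdot),w_J\rangle\bigr|,$$

where $J$ ranges over the dyadic intervals of the $k$ lengths in use. Their lengths sum to $kM$. The same two inequalities bound each inner sum by $\sqrt{kM}\sqrt M$, so this contribution is at most $4D\sqrt k\,M^2$. Exchanging rows and columns bounds the contribution of the functions $\psi$ by $6D\sqrt k\,M^2$.

Comparison with (4.8) yields

$$\sqrt k\le11\cdot2^{12}TD<2^{26}D^2,$$

contrary to the choice of $k$. □

## 5 Concluding Remarks

**Remark 5.1.** The lower bounds concern one function $g$ that must serve for all price vectors. This is the natural requirement when prices are determined later, for example as dual variables of an intersection or flow problem. They are not running-time lower bounds, and they are consistent with the polynomial-time algorithms of [12, 13].

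**Remark 5.2.** For the function $f$ of Theorem 2.2, Theorem 1.1 gives $\operatorname{dist}(f,f_{\mathbf Z})\le n-1$. The proof of Proposition 2.1 does not use M-convexity, so it yields the triangle inequality for $f$, $f_{\mathbf Z}$ and $g$. For fixed $n\ge7$, it follows that $f_{\mathbf Z}$ is at distance $\Omega(L^{1/4}/\log^{9/4}L)$ from every discrete M-convex function. Thus the proximity theorem of [7] covers lattice problems that are polynomially far from all M-convex ones.

**Remark 5.3.** We have not determined the order of $\delta(n,L)$ for $n\ge4$. The only general upper bound we have is the trivial $L+1/2$, obtained from a function with a one-point domain. It is also open whether the growth is polynomial for $n=4,5,6$, and whether the logarithmic factor in Theorem 2.5 can be removed.
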